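# The Implicit Regularization for Newton Boosting on Ensembles of Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted trees often predict well long after they have fitted the training set. For AdaBoost with small steps, margin maximization explains this behavior. Algorithms such as XGBoost instead take a damped Newton step in every leaf, and the classifier they approach has not been characterized. We characterize it for separable data. For every positive damping constant, Newton boosting with exact tree search maximizes a margin normalized by the Euclidean norms of the leaf vectors. With random candidate sets, it finds the support vector machine of a learned forest kernel. With greedy trees of any depth, its margin is asymptotically at least that of the best ensemble of stumps. This gives a sample complexity linear in the depth, where classical margin bounds are exponential. Damping is essential: with fully grown greedy trees, the majority of $d$ bits is learned from $O(d^3)$ examples under any positive damping, and requires $2^{\Omega(d)}$ examples without it.

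## 1 Introduction

Boosted decision trees are a standard tool for tabular data. An ensemble of deep trees can fit a training set in many ways, most of which generalize poorly. A basic question is therefore which ensemble the training algorithm selects.

For first-order boosting there is a classical answer. With small steps, AdaBoost and its relatives approach the largest *voting margin*, in which each tree is normalized by its largest prediction (Rosset et al., 2004; Zhang & Yu, 2005; Telgarsky, 2013). This margin controls the test error (Schapire et al., 1998).

Modern implementations use *Newton boosting* (Friedman et al., 2000; Chen & Guestrin, 2016). A leaf with total negative gradient $G$ and total curvature $H$ receives the value $G/(H+\lambda)$. To our knowledge, the implicit regularization of this rule has remained open, and two observations suggest that the obvious answers fail. Grønlund et al. (2020) found experimentally that a modern booster can have much smaller voting margins than AdaBoost and still predict better. Ki & Guntuboyina (2026) pointed out that the penalty behind $\lambda$ is ill-posed for ensembles, because dividing a tree into many small copies sends it to zero.

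Our starting point is the work of Wang et al. (2021) on neural networks. They show that the conditioner of RMSProp is eventually dominated by its small constant $\varepsilon$, and that its deviations have only a bounded effect on a surrogate margin. We show that $\lambda$ plays this role in boosting. **Our main result** is the following.

**Theorem 1 (Informal).** *Let $\Phi(w,x)$ be an ensemble in which tree $P$ has leaf vector $w_P$. Run Newton boosting on $N$ separable examples, under a step condition that ensures descent.*

1. *If $\lambda>0$ and each round uses the best tree, every limit direction solves*
$$\min\ \sum_P\|w_P\|_2\quad\text{subject to } y_i\Phi(w,x_i)\ge1\ \ \forall i. \tag{1}$$
2. *If $\lambda>0$, trees are grown greedily to depth $K$ from $p$ candidate splits, and stumps separate the distribution with margin $\gamma$, the limiting test error is $O\big(\sqrt{K\log (2p)/(\gamma^2N)}\big)$.*
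3. *If $\lambda=0$, both statements fail. The required sample size can be exponentially larger.*

Our **technical contributions** are as follows. (1) We give one framework for exhaustive, randomized and greedy tree construction. It allows the conditioner to affect which tree is selected. (2) We build a surrogate margin from the root mean square lengths of the steps, and show that curvature and sampling noise change the margin inequality only by an additive constant. (3) We bound the complexity of the norm in (1) by counting individual leaves, rather than trees.

Finally, two examples quantify how far Newton boosting can be from maximizing the voting margin.

## 2 Related Work

**Implicit Regularization of Boosting and Steepest Descent.** Gunasekar et al. (2018) extend the argument of Telgarsky (2013) to steepest descent in a fixed norm. We use their comparison between path length and decrease of the loss. Smoothed margins appear in Rudin et al. (2007) and Lyu & Li (2020), and their use with a converging conditioner is the idea we take from Wang et al. (2021). These results do not cover curvature-dependent tree selection or random candidate sets. For regression, Su et al. (2026) analyze an $\ell_1$ bias over a fixed dictionary and compare it with XGBoost experimentally.

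**Theory of Newton and Randomized Boosting.** Sun et al. (2014) and Zozoulenko et al. (2026) prove rates for the training loss of Newton boosting. Lu & Mazumder (2020) prove such rates for first-order boosting with random candidate sets, using norms defined by expected maxima. Our dual norm is a quadratic relative of theirs. Ustimenko et al. (2023) relate randomized least squares boosting to kernel regression. Ki & Guntuboyina (2026) study minimizers of an explicitly penalized objective, rather than the iterates of the algorithm.

**Generalization of Tree Ensembles.** Voting-margin bounds depend on the complexity of the class of trees, which can be exponential in the depth (Schapire et al., 1998; Koltchinskii & Panchenko, 2002). The refinement of Grønlund et al. (2020) retains this factor. The bound of Cortes et al. (2019) for norm-constrained leaves grows with the number of nodes. Leaf-by-leaf arguments were used for other purposes by Golea et al. (1997) and Wager & Walther (2015).

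## 3 Preliminaries

The training set is $\{(x_i,y_i)\}_{i=1}^N$, with $y_i\in\{\pm1\}$. We identify a tree with its partition $P$ of the input space into leaves, and write $P(x)$ for the leaf containing $x$. A stump is a tree with one split. For a finite family $\mathcal P$ of trees and parameters $w=(w_P)_{P\in\mathcal P}$, $w_P\in\mathbb R^P$, let
$$\Phi(w,x)=\sum_{P}w_{P,P(x)},\qquad q_i(w)=y_i\Phi(w,x_i),\qquad \mathcal L(w)=\sum_i\ell(q_i(w)).$$

The loss is exponential, $\ell(z)=e^{-z}$, or logistic, $\ell(z)=\log(1+e^{-z})$. Both satisfy
$$0<\ell''\le-\ell'\le\ell,\qquad |\ell'''|\le\ell'',\qquad -\ell'=\varphi\circ\ell,$$
where $\varphi(s)=s$ and $\varphi(s)=1-e^{-s}$, respectively.

Put $a_i=-\ell'(q_i)$, $h_i=\ell''(q_i)$, $A=\sum_i a_i$ and $q_{\min}=\min_iq_i$. The function $\varphi$ is increasing and subadditive, and we have
$$\frac{\mathcal L}{1+\mathcal L}\le\varphi(\mathcal L)\le A\le\mathcal L,\qquad (\ell^{-1})'=-\frac1\varphi,\qquad q_{\min}\ge\ell^{-1}(\mathcal L). \tag{2}$$

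### 3.1 Newton Boosting

For a region $C$, let $G_C=\sum_{x_i\in C}y_ia_i$ and $H_C=\sum_{x_i\in C}h_i$. Then $G_P=(G_C)_{C\in P}$ equals $-\nabla_{w_P}\mathcal L$. Fix a damping constant $\lambda\ge0$ and an optional cap $\kappa\in[1,\infty]$. The *gains* of a leaf and of a tree are
$$\Gamma_C=\max_{|u|\le\kappa}\{2G_Cu-(H_C+\lambda)u^2\},\qquad \Gamma_P=\sum_{C\in P}\Gamma_C.$$
The maximizer $u_C$ is $G_C/(H_C+\lambda)$ clipped to $[-\kappa,\kappa]$. We set $u_C=0$ if $C$ contains no example. Substituting the feasible value $u=G_C/(A+\lambda)$ gives
$$\Gamma_P\ge\frac{\|G_P\|_2^2}{A+\lambda}. \tag{3}$$

In round $t$, a *builder* chooses a tree $P_t$. The update is $w(t+1)=w(t)+\Delta(t)$, where $\Delta(t)$ equals $(\eta u_C)_{C\in P_t}$ in block $P_t$ and vanishes elsewhere.

This is XGBoost without row subsampling, and with the minimum child weight, split penalty and $\ell_1$ penalty set to zero. The cap is its parameter `max_delta_step`. Taking $\lambda=0$ and $\kappa=\infty$ gives LogitBoost and Gentle AdaBoost with shrinkage $\eta$.

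**Assumption 1.**

I. (Damping.) $\lambda>0$.

II. (Step size.) $0<\eta\le1$, and at least one of the following holds: (a) the loss is exponential; (b) $\eta\kappa\le1$; (c) $\eta\mathcal L(w(0))\le\lambda$.

### 3.2 Builders and Margins

A **menu builder** draws independent nonempty sets $M_t\subseteq\mathcal P$ from a law $\mu$, and chooses any tree of largest gain in $M_t$. We assume that every tree is offered with positive probability. Examples are exhaustive search, totally random trees, and depth-one XGBoost with column subsampling.

The **greedy builder** has a fixed set of $p$ binary splits and a depth limit $1\le K\le\infty$. It starts at the root. At a node $C$ of depth less than $K$, it finds the split $C=C'\cup C''$ maximizing $\Gamma_{C'}+\Gamma_{C''}-\Gamma_C$. If this quantity is positive, it makes the split and recurses. Ties are broken in a fixed order. Here $\mathcal P$ consists of all trees of depth at most $K$.

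Define
$$\|w\|_{\rm leaf}=\sum_P\|w_P\|_2,\qquad \|w\|_{\rm vote}=\sum_P\|w_P\|_\infty.$$
The *leaf margin* and the *voting margin* are $q_{\min}(w)$ divided by these norms.

**Notations.** We write $\mathcal L_t$ and $A_t$ for values at $w(t)$, and $\mathbb E_t$ for expectation given the history before round $t$. Constants in statements about $t\to\infty$ may depend on the data, the hyperparameters and the realized randomness. The test error is $\operatorname{err}(w)=\Pr[y\Phi(w,x)\le0]$.

## 4 Main Results

Section 4.1 treats a general builder. Sections 4.2 and 4.3 apply the result to menus and to greedy trees.

### 4.1 Builders with an Edge: Definition and Results

**Definition 1.** A builder has *edge* $\gamma>0$ if, for every $t$,
$$\mathbb E_t\Gamma_{P_t}\ge\frac{\gamma^2A_t^2}{A_t+\lambda}.$$

Let $r_t=(\mathbb E_t\|\Delta(t)\|_2^2)^{1/2}$. Call a norm *admissible* if $\|\mathbb E_t\Delta(t)\|\le r_t$ for every $t$. The leaf norm is always admissible, by Jensen's inequality and because each step occupies one block.

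**Theorem 2.** *Suppose Assumption 1 holds and the builder has edge $\gamma$. Then almost surely $\mathcal L_t=\Theta(1/t)$ and $q_{\min}(w(t))=\log t+O(1)$. Moreover, for any admissible norm,*
$$\gamma\|w(t)\|\le q_{\min}(w(t))+O(1).$$

**Remark 1.** The starting point is arbitrary. For the logistic loss without a cap, we can therefore apply the theorem from the first round with $\mathcal L_t\le\lambda/\eta$. For any $\lambda>0$ and $\eta\le1$, Theorems 2 and 3 thus hold almost surely on the event that the training loss tends to zero.

### 4.2 Results for Menu Builders

For a menu law $\mu$, define the norm
$$\|G\|_{\mu,*}=\Big(\mathbb E_{M\sim\mu}\max_{P\in M}\|G_P\|_2^2\Big)^{1/2},$$
and let $\|\cdot\|_\mu$ be its dual. Put $\gamma_\mu=\max_{\|w\|_\mu\le1}q_{\min}(w)$. Let $Q_\mu$ be the set of distributions on $\mathcal P$ obtained by drawing $M\sim\mu$ and selecting a member of $M$ by some randomized rule.

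**Theorem 3.** *Suppose Assumption 1 holds and some ensemble over $\mathcal P$ separates the data. For a menu builder, almost surely,*
$$0\le\gamma_\mu-\frac{q_{\min}(w(t))}{\|w(t)\|_\mu}=O\Big(\frac1{\log t}\Big).$$
*Every limit point of $w(t)/q_{\min}(w(t))$ minimizes $\|w\|_\mu$ subject to $q_i(w)\ge1$ for all $i$. The rate cannot be improved in general. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$,*
$$\|w\|_\mu^2=\min_{\pi\in Q_\mu}\sum_P\frac{\|w_P\|_2^2}{\pi_P}. \tag{4}$$

For fixed $\pi$, minimizing the sum in (4) under the margin constraints gives the hard-margin support vector machine with the forest kernel (Breiman, 2000)
$$k_\pi(x,x')=\Pr_{P\sim\pi}[P(x)=P(x')].$$
Newton boosting therefore solves a multiple kernel learning problem (Bach et al., 2004), and subsampling determines which kernels are available. Under exhaustive search, $Q_\mu$ is the whole simplex and we obtain (1). With singleton menus, the kernel is fixed. The proof is in Appendix A.

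### 4.3 Results for Greedy Trees

Let $\mathcal C$ be the family of possible leaves, and put $V=2\log(2|\mathcal C|)$. A leaf is an intersection of at most $K$ sides of splits, so
$$|\mathcal C|\le\min\{(2p+1)^K,\,3^p\}.$$

We say that *stumps separate a distribution with margin $\gamma$* if some ensemble of stumps $w^*$ satisfies $\|w^*\|_{\rm leaf}\le1$ and $y\Phi(w^*,x)\ge\gamma>0$ almost surely. Up to a factor $\sqrt2$, this is the usual weak learning condition.

**Theorem 4.** *Let the examples be drawn independently from a distribution that stumps separate with margin $\gamma$. Use the greedy builder with any depth limit, $w(0)=0$, and Assumption 1. Put $\xi=\sqrt{\log(1/\delta)/(2N)}$.*

*(i) The limit inferior of the leaf margin is at least $\gamma$. With probability at least $1-\delta$,*
$$\limsup_{t\to\infty}\operatorname{err}(w(t))\le\frac4\gamma\sqrt{\frac VN}+\xi.$$

*(ii) Let $\epsilon\in(0,1)$, $\lambda\ge V/(\gamma^2\epsilon^3)$ and $N\ge V/(\gamma^2\epsilon^4)$. The first round $T$ with $A_T\le\epsilon N$ satisfies*
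$$T\le\frac{8(1+\lambda/N)}{\eta\gamma^2\epsilon^2},$$
*and $\operatorname{err}(w(T))\le14\epsilon+\xi$ with probability at least $1-\delta$.*

Under the same weak learning condition, classical margin bounds have the logarithm of the number of $\pm1$-valued trees in place of $V$. With at least $K$ binary features, that logarithm is $\Omega(2^K)$. The next theorem shows that the exponential cost is real when $\lambda=0$.

**Theorem 5.** *Let $d$ be odd, let $x$ be uniform on $\{\pm1\}^d$, and let $y=\operatorname{sign}(\sum_jx_j)$. Use the greedy builder with the $d$ coordinate splits, no depth limit, $w(0)=0$ and $\kappa\ge2$.*

*(i) If $\lambda=0$, then for every sample, every $\eta>0$ and every $t\ge1$, the voting margin equals $1$ and*
$$\operatorname{err}(w(t))\ge\frac12-\sqrt{\frac{2\log_2N}{d}}.$$

*(ii) Under Assumption 1, with probability at least $1-\delta$,*
$$\limsup_{t\to\infty}\operatorname{err}(w(t))\le12\sqrt{d^3/N}+\xi.$$

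For example, take $\eta=0.3$, $\kappa=2$ and $N=d^4$, and let $d\to\infty$. The limiting error tends to zero for every $\lambda>0$, while it is at least $1/2-o(1)$ for $\lambda=0$. The proofs are in Appendices B and C.

### 4.4 Discussions

The limiting optimization problem does not depend on the value of $\lambda>0$. That value enters through the time needed to approach the limit. For the exponential loss, a deterministic builder and $w(0)=0$, Lemma 3 guarantees leaf margin $\gamma/2$ once
$$\log(1/\mathcal L_t)\ge\log N+8\sqrt{N/\lambda}.$$
For fixed $\lambda$, reaching this point can take exponentially many rounds. Our polynomial-time guarantee, Theorem 4(ii), uses polynomially large damping.

For greedy trees of depth at least two, we prove a lower bound on the margin. Global maximization is false in general: on the four XOR examples, every root split has zero gain and the algorithm never moves. The asymptotic results also require the minimum child weight to be zero, unlike the library default, since any positive value prevents splitting once the loss is small.

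## 5 Proof of Theorem 2

The proof has three stages. We bound a surrogate margin, determine the rate of the loss, and then pass from the surrogate to the parameters. Write $D_t=\mathcal L_t-\mathcal L_{t+1}$.

### 5.1 Surrogate Margin

**Lemma 1.** *Under Assumption 1, with $s=A_t/\lambda$:*

*(a) $D_t\ge(\lambda/\eta)\|\Delta(t)\|_2^2$;*

*(b) $D_t\ge\eta\Gamma_{P_t}/8$, and $D_t\ge\eta\Gamma_{P_t}/(1+s)$ if $s\le1$;*

*(c) $D_t\le\mathcal L_t\|\Delta(t)\|_\infty\le\eta\mathcal L_t^2/\lambda$.*

*Proof.* Assume inductively that $\mathcal L_t\le\mathcal L_0$. We first check that $\eta|u_C|\le1$. For the exponential loss, this follows from $|G_C|\le H_C$. Under II(b) it follows from the cap, and under II(c) from $|u_C|\le A_t/\lambda\le\mathcal L_0/\lambda$.

Since $|\ell'''|\le\ell''$, we have $\ell''(z+v)\le e^{|v|}\ell''(z)$. Integrating twice and using $e^{|v|}-1-|v|\le\frac34v^2$ for $|v|\le1$ gives
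$$\ell(z+v)\le\ell(z)+\ell'(z)v+\tfrac34\ell''(z)v^2.$$
Summing over the examples and using $\eta\le1$,
$$D_t\ge\eta\sum_{C\in P_t}\big(G_Cu_C-\tfrac34H_Cu_C^2\big).$$

With or without clipping, $G_Cu_C\ge(H_C+\lambda)u_C^2$. Each summand is therefore at least $\lambda u_C^2$, which proves (a) and closes the induction. Each summand is also at least $G_Cu_C/4\ge\Gamma_C/8$.

If $s\le1$, no leaf is clipped, so
$$\Gamma_{P_t}=\sum_C(H_C+\lambda)u_C^2\le\lambda(1+s)\sum_Cu_C^2.$$
Together with (a), this completes (b).

For (c), convexity gives $D_t\le A_t\|\Delta(t)\|_\infty$. Also $\|\Delta(t)\|_\infty\le\eta A_t/\lambda$ and $A_t\le\mathcal L_t$. ∎

Part (a) implies that the steps are square summable:
$$\sum_{t\ge0}\|\Delta(t)\|_2^2\le\eta\mathcal L_0/\lambda. \tag{5}$$

**Lemma 2.** *Let $\psi(A)=1/A+4/\sqrt{\lambda A}$. If the builder has edge $\gamma$, then $\gamma r_t\le\psi(A_t)\,\mathbb E_tD_t$.*

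*Proof.* Let $s=A_t/\lambda$. Put $c=1+s$ if $s\le1$, and $c=8$ otherwise. Take conditional expectations in Lemma 1(a) and (b), and multiply:
$$(\mathbb E_tD_t)^2\ge\frac\lambda\eta r_t^2\cdot\frac{\eta\gamma^2A_t^2}{c\lambda(1+s)}=\frac{\gamma^2r_t^2A_t^2}{c(1+s)}.$$
In both cases $\sqrt{c(1+s)}\le1+4\sqrt s$. ∎

The term $1/A$ is the one that appears for steepest descent. The other term accounts for the conditioner $\lambda/(H_C+\lambda)$, and it is integrable at zero.

Define the surrogate norm $\rho(t)=\sum_{\tau<t}r_\tau$. The next lemma bounds the surrogate margin $\ell^{-1}(\mathcal L_t)/\rho(t)$ from below.

**Lemma 3.** *There is an almost surely bounded martingale $Z_t$, equal to zero for deterministic builders, such that*
$$\gamma\rho(t)\le\ell^{-1}(\mathcal L_t)+B+Z_t,\qquad B=-\ell^{-1}(\mathcal L_0)+\frac4{\sqrt\lambda}\int_0^{\mathcal L_0}\frac{ds}{\sqrt{\varphi(s)}}<\infty.$$

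*Proof.* The function $\Psi=\psi\circ\varphi$ is decreasing, and $\psi(A_t)\le\Psi(\mathcal L_t)$ by (2). Set
$$Z_t=\sum_{\tau<t}\Psi(\mathcal L_\tau)(\mathbb E_\tau D_\tau-D_\tau).$$
By Lemma 2, the monotonicity of the loss, and (2),
$$\gamma\rho(t)-Z_t\le\sum_{\tau<t}\Psi(\mathcal L_\tau)D_\tau\le\int_{\mathcal L_t}^{\mathcal L_0}\Psi(s)\,ds\le\ell^{-1}(\mathcal L_t)+B.$$

Since $\varphi(s)\ge s/(1+s)$, the constant $B$ is finite and $s\Psi(s)$ is bounded on $(0,\mathcal L_0]$. Lemma 1(c) then bounds $\Psi(\mathcal L_\tau)D_\tau$ by a deterministic constant times $\|\Delta(\tau)\|_2$. By (5), $Z_t$ is bounded in $L^2$, so it converges almost surely. ∎

### 5.2 Convergence of the Empirical Loss

**Lemma 4.** *Almost surely, $\mathcal L_t=\Theta(1/t)$ and $q_{\min}(w(t))=\log t+O(1)$.*

*Proof.* Let $X_t=D_t/\mathcal L_t^2$. By Lemma 1, Definition 1 and (2),
$$0\le X_t\le\frac\eta\lambda,\qquad \mathbb E_tX_t\ge c_0:=\frac{\eta\gamma^2}{8(1+\mathcal L_0)^2(\mathcal L_0+\lambda)}.$$
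The strong law for bounded martingale differences gives $\liminf_t t^{-1}\sum_{\tau<t}X_\tau\ge c_0$. Moreover,
$$\frac1{\mathcal L_{t+1}}-\frac1{\mathcal L_t}=\frac{X_t}{1-X_t\mathcal L_t}\ge X_t.$$
Thus $\mathcal L_t=O(1/t)$. The displayed increment is then eventually at most $2\eta/\lambda$, so $\mathcal L_t=\Omega(1/t)$.

The claim about $q_{\min}$ follows from $\mathcal L_t/N\le\ell(q_{\min})\le\mathcal L_t$ and $\ell^{-1}(s)=\log(1/s)+o(1)$ as $s\to0$. ∎

### 5.3 From the Surrogate to the Parameters

Decompose
$$w(t)=w(0)+\sum_{\tau<t}\mathbb E_\tau\Delta(\tau)+\sum_{\tau<t}\big(\Delta(\tau)-\mathbb E_\tau\Delta(\tau)\big).$$
By (5), the last sum is an $L^2$-bounded martingale in a finite-dimensional space, so it is almost surely bounded. For an admissible norm, it follows that $\|w(t)\|\le\rho(t)+O(1)$. Lemma 3 and the last inequality in (2) complete the proof of Theorem 2. ∎

## 6 Examples

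We compare Newton boosting with voting-margin maximization on a family of datasets that can be analyzed exactly.

Let $m\ge3$ be odd and let $J$ be even. There are $J$ groups, half with each label. Fix a vector in $\{\pm1\}^m$ whose coordinates sum to $1$. A group $g$ with label $y$ contains $m$ examples $x=(g,z)$, where $yz$ runs through the cyclic shifts of this vector.

Call the stumps on $z_1,\dots,z_m$ *weak*. The ensemble $\sum_jz_j$ has $q_i=1$ for all $i$, voting norm $m$, and leaf norm $\sqrt2m$. With $\bar G_C=N^{-1}\sum_{x_i\in C}y_i$, every ensemble satisfies
$$q_{\min}(w)\le\frac1N\sum_iq_i(w)=\sum_P\langle\bar G_P,w_P\rangle. \tag{6}$$
For a weak stump, $\bar G_P=(1,-1)/(2m)$. Both examples use exhaustive search and $w(0)=0$.

### 6.1 Margin without Damping

**Proposition 1.** *Let $J=m^2-1$. Let $\mathcal P$ consist of the weak stumps and the stumps that isolate one group. If $\lambda=0$ and $\kappa=\infty$, then for every $\eta>0$ both margins stay at most $2/(m^2-1)$.*

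*Proof.* We show by induction that no weak stump is chosen, so that $q_i$ stays constant within each group.

Give example $i$ probability $h_i/H$, where $H=\sum_ih_i$, and set $R_i=y_ia_i/h_i$. Then $R$ is constant within groups, $\operatorname{Var}R>0$, and
$$\Gamma_P/H=(\mathbb ER)^2+\operatorname{Var}\mathbb E[R\mid P(x)].$$
For the stump isolating $g$, the last term is at least $\Pr[g](R_g-\mathbb ER)^2$. Some group therefore achieves at least $\operatorname{Var}R/J$.

For a weak stump, $\mathbb E[z_j\mid g]=y/m$, which also implies $\operatorname{Var}z_j\ge\operatorname{Var}y$. Since $z_j$ is binary,
$$\operatorname{Var}\mathbb E[R\mid z_j]=\frac{\operatorname{Cov}(R,y)^2}{m^2\operatorname{Var}z_j}\le\frac{\operatorname{Var}R}{m^2}<\frac{\operatorname{Var}R}{J}.$$
This closes the induction. A group stump has $\|\bar G_P\|_1=2/J$, so (6) and $\|w\|_{\rm vote}\le\|w\|_{\rm leaf}$ prove the claim. ∎

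Thus LogitBoost and Gentle AdaBoost can achieve only the order of the *square* of the available margin, however small the step. Under Assumption 1, Theorem 3 makes both margins asymptotically at least $1/(\sqrt2m)$ on the same data.

### 6.2 Voting Margin with Damping

If all trees have at most $J$ leaves, then $\|w\|_{\rm vote}\le\|w\|_{\rm leaf}\le\sqrt J\|w\|_{\rm vote}$. By Theorem 3, exhaustive search asymptotically attains at least a fraction $1/\sqrt J$ of the best voting margin. This order is sharp.

**Proposition 2.** *Let $J=2m^2+2$. Let $\mathcal P$ consist of the weak stumps and the tree $P_0$ whose leaves are the groups. The best voting margin is $1$. Under Assumption 1, the limit superior of the voting margin is at most $1/m=\sqrt{2/(J-2)}$.*

*Proof.* The tree $P_0$ alone attains voting margin $1$. By Theorem 3, $w(t)/q_{\min}(w(t))$ is eventually bounded, and each limit point $\bar w$ has $q_{\min}(\bar w)=1$ and $\|\bar w\|_{\rm leaf}\le\sqrt2m$. Equation (6) gives
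$$1\le\frac{\|\bar w\|_{\rm leaf}-\|\bar w_{P_0}\|_2}{\sqrt2m}+\frac{\|\bar w_{P_0}\|_2}{\sqrt J}.$$
Since $J>2m^2$, this forces $\bar w_{P_0}=0$. Applying (6) again gives $\|\bar w\|_{\rm vote}\ge m$. ∎

## 7 Conclusion

We identified the margin that damped Newton boosting maximizes and showed how random candidate sets change it. For greedy trees, this margin gives generalization bounds with linear dependence on depth, and an exponential separation from undamped boosting. It remains open whether that separation holds after polynomially many rounds for constant $\lambda$, and what limit is selected under row subsampling.

## Appendix A. Proof of Theorem 3

**Edge.** Separability gives $\gamma_\mu>0$. Let $w^*$ attain $\gamma_\mu$, and let $G=-\nabla\mathcal L(w(t))$. Then
$$\|G\|_{\mu,*}\ge\langle G,w^*\rangle=\sum_ia_iq_i(w^*)\ge\gamma_\mu A_t.$$
Since $M_t$ is independent of the past, (3) gives
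$$\mathbb E_t\Gamma_{P_t}=\mathbb E_t\max_{P\in M_t}\Gamma_P\ge\frac{\|G\|_{\mu,*}^2}{A_t+\lambda}.$$
Hence the builder has edge $\gamma_\mu$.

**Admissibility.** For any fixed $U=(U_P)_P$, the Cauchy–Schwarz inequality gives
$$\langle\mathbb E_t\Delta(t),U\rangle\le\mathbb E_t\Big[\|\Delta(t)\|_2\max_{P\in M_t}\|U_P\|_2\Big]\le r_t\|U\|_{\mu,*}.$$
So $\|\cdot\|_\mu$ is admissible. Theorem 2 and the definition of $\gamma_\mu$ now yield
$$q_{\min}(w(t))\le\gamma_\mu\|w(t)\|_\mu\le q_{\min}(w(t))+O(1).$$
Since $q_{\min}(w(t))=\log t+O(1)$, this proves the rate. It also shows that every limit point of $w(t)/q_{\min}(w(t))$ is feasible and has the optimal norm $1/\gamma_\mu$.

**Formula (4).** The set $Q_\mu$ is a weighted Minkowski sum of simplices, so it is compact and convex. Selecting the largest block in each menu shows that
$$\|G\|_{\mu,*}^2=\max_{\pi\in Q_\mu}\sum_P\pi_P\|G_P\|_2^2.$$
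By conjugacy of squared dual norms,
$$\|w\|_\mu^2=\sup_G\min_{\pi\in Q_\mu}\Big\{2\langle w,G\rangle-\sum_P\pi_P\|G_P\|_2^2\Big\}.$$
The expression is continuous, concave in $G$ and affine in $\pi$. Sion's minimax theorem allows us to exchange the two operations. Maximizing separately over each block gives (4).

**Sharpness.** Take the exponential loss and a single stump. Put one negative example in one leaf and two positive examples in the other. The common value $z_k$ of $q_i$ in the leaf with $k$ examples satisfies
$$z_k(t+1)=z_k(t)+\frac{\eta ke^{-z_k(t)}}{ke^{-z_k(t)}+\lambda}.$$
Thus $z_k\to\infty$ and $e^{z_k(t+1)}-e^{z_k(t)}\to\eta k/\lambda$. It follows that $z_k(t)=\log(\eta kt/\lambda)+o(1)$. The optimal margin is $1/\sqrt2$, whereas the attained margin is
$$\frac{z_1}{\sqrt{z_1^2+z_2^2}}=\frac1{\sqrt2}-\Theta\Big(\frac1{\log t}\Big).\qquad∎$$

## Appendix B. Proof of Theorem 4

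For independent uniform signs $\sigma_i$, let
$$\mathfrak R_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(x_i).$$
We use the standard margin bound (Koltchinskii & Panchenko, 2002; Mohri et al., 2018, Theorem 5.8). For a fixed class $\mathcal F$ and fixed $\theta>0$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\Pr[yf(x)\le0]\le\frac{|\{i:y_if(x_i)<\theta\}|}N+\frac{2\mathfrak R_N(\mathcal F)}\theta+\xi. \tag{7}$$

**Lemma 5.** *The class $\mathcal F_W=\{\Phi(w,\cdot):\|w\|_{\rm leaf}\le W\}$ satisfies $\mathfrak R_N(\mathcal F_W)\le W\sqrt{V/N}$.*

*Proof.* Fix the sample. Let $N_C$ be the number of examples in $C$, and define
$$S_C=\sum_{x_i\in C}\sigma_i,\qquad Y=\max_{C\in\mathcal C:\,N_C>0}\frac{|S_C|}{\sqrt{N_C}}.$$
The variable $Y$ is a maximum of at most $2|\mathcal C|$ centered sub-Gaussian variables with variance proxy one. Hence $\mathbb EY\le\sqrt V$.

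The leaves of any tree partition the sample. By duality,
$$\sup_{f\in\mathcal F_W}\sum_i\sigma_if(x_i)=W\max_P\Big(\sum_{C\in P}S_C^2\Big)^{1/2}\le WY\max_P\Big(\sum_{C\in P}N_C\Big)^{1/2}=WY\sqrt N.$$
Take expectations and divide by $N$. ∎

**Edge.** After the decision at the root, the greedy tree has at least the gain of every stump. This also holds if the root is left unsplit. Later splits only increase the gain. Furthermore,
$$\max_{P\text{ a stump}}\|G_P\|_2\ge\langle G,w^*\rangle\ge\gamma A_t.$$
By (3), the builder has edge $\gamma$.

**Part (i).** Theorem 2 gives the claim about the leaf margin. In particular, for all large $t$, the function $\Phi(w(t),\cdot)/\|w(t)\|_{\rm leaf}$ lies in $\mathcal F_1$ and has margin at least $\gamma/2$ on every example. Apply (7) with $\theta=\gamma/2$, and use Lemma 5.

**Part (ii).** We have $A_t\le\mathcal L_0\le N$. For $t<T$, Lemma 1(b) gives
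$$D_t\ge\frac{\eta\gamma^2\epsilon^2N^2}{8(N+\lambda)}.$$
The total decrease is at most $N$, which proves the bound on $T$.

The builder is deterministic, so Lemma 2 gives
$$\|w(T)\|_{\rm leaf}\le\frac{N\psi(\epsilon N)}\gamma=\frac1\gamma\Big(\frac1\epsilon+4\sqrt{\frac N{\lambda\epsilon}}\Big)=:W.$$
An example with $q_i<1$ has $a_i\ge1/4$ for either loss. At round $T$ there are therefore at most $4\epsilon N$ such examples. The hypotheses on $N$ and $\lambda$ imply $2W\sqrt{V/N}\le2\epsilon+8\epsilon$. Applying (7) to $\mathcal F_W$ with $\theta=1$ finishes the proof. ∎

## Appendix C. Proof of Theorem 5

**Part (ii).** The ensemble $\sum_jx_j$ has leaf norm $\sqrt2d$, and $y\sum_jx_j\ge1$. We may therefore take $\gamma=1/(\sqrt2d)$. Also $V\le2\log(2\cdot3^d)\le4d$. Theorem 4(i) gives the claim, since $8\sqrt2<12$.

**Part (i): the same tree is repeated.** Suppose all $q_i$ have a common value $z\ge0$, as they do initially. Then $a_i=a$ and $h_i=h$ for all $i$, with $a/h\le2$. No leaf is clipped, and
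$$\Gamma_C=(a^2/h)N_C\bar y_C^2,$$
where $\bar y_C$ is the mean label in $C$. The builder's decisions therefore do not depend on $z$.

A split strictly increases the gain exactly when both children contain examples and their mean labels differ. For coordinate $j$, this means that $x_j$ and $y$ have nonzero empirical covariance in $C$. If $C$ contains both labels, the covariance of $\sum_jx_j$ with $y$ is positive, so some split is made.

Every leaf is consequently pure and contains an example. The update increases every $q_i$ by $\eta a/h$. By induction, for all $t\ge1$ the ensemble is a positive multiple of one $\pm1$-valued tree $f$. This tree has at most $N$ leaves and voting margin $1$.

**Part (i): one tree cannot predict majority.** The following estimate is a form of the small-tree bound of O'Donnell & Servedio (2007). We include a proof.

For a uniform test point, let $k$ be the depth of its leaf, and let $s$ be the sum of the coordinates queried on its path. No coordinate is queried twice, so a leaf of depth $k$ has probability $2^{-k}$. Thus $\mathbb Ek$ is the entropy of the leaf in bits, and $\mathbb Ek\le\log_2N$. Each query reveals a fresh uniform sign, so optional stopping gives $\mathbb Es^2=\mathbb Ek$.

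Given the leaf, let $S$ be the sum of the remaining $d-k$ signs. By symmetry,
$$\big|\mathbb E[y\mid\text{leaf}]\big|=\Pr\big[-|s|<S\le|s|\big].$$
This interval contains at most $|s|$ possible values of $S$. If $k\le d/2$, each has probability at most $(d-k)^{-1/2}\le\sqrt{2/d}$. With $v=2\log_2N/d$, the Markov and Cauchy–Schwarz inequalities give
$$\mathbb E[yf(x)]\le\Pr[k>d/2]+\sqrt{2/d}\;\mathbb E|s|\le v+\sqrt v.$$
If $v\le1$, the error $(1-\mathbb E[yf(x)])/2$ is at least $1/2-\sqrt v$. If $v>1$, that bound is trivial. ∎
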